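\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\oracle}{\mathtt{ORACLE}}
\newcommand{\comblints}{\mathtt{CombLinTS}}
\newcommand{\comblinucb}{\mathtt{CombLinUCB}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\realset}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RB}{R_{\mathrm{Bayes}}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Regret Analysis of Thompson Sampling\\ in Large-Scale Combinatorial Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a combinatorial semi-bandit with linear generalization, an agent repeatedly picks at most $K$ of $L$ items and sees their noisy weights, whose means are linear in $d$ known features. Wen, Kveton and Ashkan proved that Thompson sampling has Bayes regret $\tilde O(K\lambda\sqrt{dn\min\{\ln L,d\}})$ in $n$ episodes of the Gaussian version of this problem, where $\lambda$ is the scale of the prior. In this paper, we give a one-page proof of their theorem that uses no confidence bounds, no determinants, and no information theory. It follows a single number $u_t$, the expected total posterior variance of the items in the benchmark set. Since the played set is a conditionally independent copy of that set, each episode lowers $u_t$ by at least a fixed multiple of $u_t^2$. The proof covers arbitrary oracles and infinite ground sets. It also removes every logarithm hidden in the $\tilde O$, and bounds the regret of each individual episode.
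\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many optimization problems ask for the heaviest set in a structured family, such as the paths or the matchings of a graph. If the weights must be learned from noisy observations of the chosen items, the problem becomes a combinatorial semi-bandit \citep{chen13,audibert14}. \citet{wen15} showed that linear features make such problems learnable however many items there are. Their main result (their Theorem~1) is a Bayes regret bound for $\comblints$, a form of Thompson sampling.

The proofs of such bounds that we know have two steps. The first bounds the regret by the posterior variances of the \emph{played} items. The second bounds the sum of these variances by a log-determinant, through the elliptical potential lemma \citep{dani08,abbasi11} or the Gaussian information gain. Later work has cut the first step down to a few lines, and what remains of the work is in the second. That step needs the matrix determinant lemma, an inequality for $K$ simultaneous updates, a telescoping product, the trace--determinant inequality, and a comparison of $x$ with $\ln(1+x)$. It handles an arbitrary sequence of sets, which is more than Thompson sampling requires.

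Our main contribution is a proof without this machinery. We measure the variance on the \emph{benchmark} set, which does not change over time. The quantity that bounds the regret then serves as its own potential function, and the Cauchy--Schwarz inequality shows that it decays like $1/t$. Our second contribution is that the same argument gives a stronger theorem: $\tilde O$ becomes $O$, and the bound holds episode by episode.

We close this section with the most relevant earlier work. The shortest analyses we know are for $K=1$. \citet{kalkanli20} and \citet{hamidi21} replace confidence bounds by a Cauchy--Schwarz inequality, and \citet{takeno24} replace them by the second moment of a standardized Gaussian maximum. \citet{neu22} obtain the same factor $\min\{d,2+2\ln L\}$ as we do. Our Lemma~\ref{lem:regret} is this known first step, written for sets, and we claim no novelty for it. These papers all finish with a log-determinant, as do \citet{sandberg25} for combinatorial Gaussian process bandits and \citet{zhu26} for diffuse priors. We depart from them in two ways: (1) we use probability matching in the second step as well as the first; and (2) we bound each variance, whereas they bound the sum. \citet{gopalan26} also avoids the elliptical potential lemma and its logarithm, by studying how rank-one updates decrease an expected support function. That result is frequentist, and concerns different algorithms, which freeze the sampling mean and use an exact oracle. To our knowledge, our second step (Lemma~\ref{lem:variance}) is new, although its ingredients are classical. Its trace inequality underlies both the bound of \citet{welch74} and the information ratio bound of \citet{russo16}, and its recursion is familiar from the analysis of gradient descent \citep{nesterov04}.

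\section{Combinatorial Optimization}
\label{sec:combinatorial}

We use the setting and notation of \citet{wen15}. The \emph{ground set} $E$ has $L$ items, and $\cA$ is a family of subsets of $E$, each of size at most $K$. Under weights $\bw:E\to\realset$, the value of a set $A$ is $f(A,\bw)=\sum_{e\in A}\bw(e)$. An \emph{oracle} is any measurable rule that returns a set $\oracle(E,\cA,\bw)\in\cA$. It need not maximize $f$. It may be randomized, in which case each call uses a fresh independent seed. We allow $L=\infty$.

\section{Combinatorial Semi-Bandits with Linear Generalization}
\label{sec:model}

\subsection{Combinatorial Semi-Bandits}

In episode $t$, the agent picks $A^t\in\cA$, earns $f(A^t,\bw_t)$, and sees $\bw_t(e)=\bar\bw(e)+\eta_t(e)$ for each $e\in A^t$. Here $\bar\bw$ is the unknown mean weight and $\eta_t$ is noise. We write $\cH_t$ for the sets picked and the weights seen before episode $t$.

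\subsection{Linear Generalization}

Each item has a known feature vector $\phi_e\in\realset^d$ with Euclidean norm $\|\phi_e\|\le1$, and $\Phi$ is the matrix with rows $\phi_e^T$. The \emph{coherent Gaussian case} with parameters $\lambda,\sigma>0$ is defined by three conditions: (1) $\bar\bw=\Phi\theta^\ast$; (2) $\theta^\ast\sim N(0,\lambda^2I)$; and (3) the $\eta_t(e)$ are i.i.d.\ $N(0,\sigma^2)$, independent of $\theta^\ast$ and of all random seeds.

\subsection{Performance Metrics}

The benchmark set is $A^\ast=\oracle(E,\cA,\bar\bw)$. The regret in episode $t$ and the Bayes cumulative regret are
\[
R_t=f(A^\ast,\bw_t)-f(A^t,\bw_t),\qquad \RB(n)=\sum_{t=1}^n\EE[R_t],
\]
where the expectation covers all randomness, including $\theta^\ast$.

\section{Learning Algorithm}
\label{sec:algorithm}

Starting from $\bar\theta_1=0$ and $\Sigma_1=\lambda^2I$, $\comblints$ repeats three steps. It draws $\theta_t\sim N(\bar\theta_t,\Sigma_t)$ with fresh randomness, plays $A^t=\oracle(E,\cA,\Phi\theta_t)$, and applies the Kalman filter. In information form, the filter is
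\begin{equation}
\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+\frac1{\sigma^2}\sum_{e\in A^t}\phi_e\phi_e^T,
\qquad
\Sigma_{t+1}^{-1}\bar\theta_{t+1}=\Sigma_t^{-1}\bar\theta_t+\frac1{\sigma^2}\sum_{e\in A^t}\phi_e\bw_t(e).
\label{eq:update}
\end{equation}
In particular, $0\prec\Sigma_t\preceq\lambda^2I$.

The agent's choices depend on $\theta^\ast$ only through its observations. In the coherent Gaussian case, the density of $\theta^\ast$ given $\cH_t$ is therefore proportional to
\[
\exp\Big(-\frac{\|\theta\|^2}{2\lambda^2}-\frac1{2\sigma^2}\sum_{\tau<t}\sum_{e\in A^\tau}\big(\bw_\tau(e)-\langle\phi_e,\theta\rangle\big)^2\Big).
\]
Completing the square shows that this law is $N(\bar\theta_t,\Sigma_t)$. The same oracle turns $\theta^\ast$ into $A^\ast$ and $\theta_t$ into $A^t$, so we have the usual \emph{probability matching} property \citep{russo14}:
\begin{equation}
\text{given $\cH_t$, the pairs $(\theta^\ast,A^\ast)$ and $(\theta_t,A^t)$ are i.i.d.}
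\label{eq:matching}
\end{equation}

\section{Regret Bound}
\label{sec:bound}

Throughout, let
\[
m=\min\{d,\;2+2\ln L\},\qquad s=\sigma^2+K\lambda^2 .
\]

\begin{theorem}
\label{thm:main}
Suppose that conditions (1)--(3) hold, and run $\comblints$ with parameters $(\Phi,\lambda,\sigma)$ and any oracle. Then, for all $t,n\ge1$,
\begin{equation}
\EE[R_t]\le\sqrt{\frac{mKds}{t}}
\qquad\text{and}\qquad
\RB(n)\le2\sqrt{mKdsn}.
\label{eq:main}
\end{equation}
In particular, if $\lambda\ge\sigma$ and $2\le L\le\infty$, then
\begin{equation}
\RB(n)\le7K\lambda\sqrt{dn\min\{\ln L,d\}}.
\label{eq:wka}
\end{equation}
\end{theorem}

Inequality \eqref{eq:wka} is Theorem~1 of \citet{wen15}, with the constant $7$ in place of the hidden logarithms. The restriction $L\ge2$ only excludes $\ln L=0$. Inequality \eqref{eq:main} needs neither this restriction nor $\lambda\ge\sigma$, and Appendix~\ref{app:variant} compares it with the explicit bound in their appendix.

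The proof rests on two observations about the number
\begin{equation}
u_t=\EE\Big[\sum_{e\in A^\ast}\phi_e^T\Sigma_t\phi_e\Big].
\label{eq:u}
\end{equation}
The first is that the expected regret equals the expected error of the posterior mean on $A^\ast$, which gives $\EE[R_t]\le\sqrt{mKu_t}$. The second is that two i.i.d.\ vectors in $\realset^d$ cannot be too close to orthogonal in mean square. Observing $A^t$ must then reduce the variance on its copy $A^\ast$, and in fact
\[
u_{t+1}\le u_t-\frac{u_t^2}{ds}.
\]
This forces $u_t\le ds/t$. Appendix~\ref{app:proof} contains the complete proof.

As for tightness, let $K=1$ and $\lambda=\sigma=1$, let the features range over the unit sphere, and let the oracle be exact. For this problem, \citet{zhu26}, adapting \citet{rusmevichientong10}, show that every policy has Bayes regret at least $\sqrt{2/\pi}\,(d-1)\sqrt n-d^{3/2}$. Our bound \eqref{eq:main} is $2\sqrt2\,d\sqrt n$, so it is optimal up to an absolute constant when $d\ge2$ and $n/d$ is large. We do not claim optimality in $K$ or $\lambda$. Indeed, for $K=1$ and $\lambda\gg\sigma$, the upper bound of \citet{zhu26} has a better dependence on $\lambda$.

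\section{Conclusion}
\label{sec:conclusion}

We have reproved the Bayes regret bound for $\comblints$, without its hidden logarithms, from a scalar recursion for the variance of the benchmark set. The argument needs probability matching and a fixed benchmark. It therefore does not address the separate frequentist bound that \citet{wen15} prove for $\comblinucb$, or the extension to adversarial contexts that they mention.

Two questions remain. One is whether a similar recursion can reduce the leading term to $O(\sigma\sqrt{mKdn})$, with $\lambda$ entering only a lower-order term. The other is whether the argument survives when $\bar\bw$ is only close to the span of $\Phi$.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi11}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits. In \emph{NIPS}, 2011.

\bibitem[Audibert et~al.(2014)]{audibert14}
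J.-Y. Audibert, S.~Bubeck, and G.~Lugosi.
Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 39(1), 2014.

\bibitem[Chen et~al.(2013)]{chen13}
W.~Chen, Y.~Wang, and Y.~Yuan.
Combinatorial multi-armed bandit: General framework and applications. In \emph{ICML}, 2013.

\bibitem[Dani et~al.(2008)]{dani08}
V.~Dani, T.~Hayes, and S.~Kakade.
Stochastic linear optimization under bandit feedback. In \emph{COLT}, 2008.

\bibitem[Gopalan(2026)]{gopalan26}
A.~Gopalan.
Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.

\bibitem[Hamidi and Bayati(2021)]{hamidi21}
N.~Hamidi and M.~Bayati.
The elliptical potential lemma for general distributions with an application to linear Thompson sampling. arXiv:2102.07987, 2021.

\bibitem[Kalkanl{\i} and \"Ozg\"ur(2020)]{kalkanli20}
C.~Kalkanl{\i} and A.~\"Ozg\"ur.
An improved regret bound for Thompson sampling in the Gaussian linear bandit setting. In \emph{ISIT}, 2020.

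\bibitem[Nesterov(2004)]{nesterov04}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Neu et~al.(2022)]{neu22}
G.~Neu, J.~Olkhovskaya, M.~Papini, and L.~Schwartz.
Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits. In \emph{NeurIPS}, 2022. arXiv:2205.13924.

\bibitem[Rusmevichientong and Tsitsiklis(2010)]{rusmevichientong10}
P.~Rusmevichientong and J.~Tsitsiklis.
Linearly parameterized bandits. \emph{Mathematics of Operations Research}, 35(2), 2010.

\bibitem[Russo and Van~Roy(2014)]{russo14}
D.~Russo and B.~Van~Roy.
Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 39(4), 2014.

\bibitem[Russo and Van~Roy(2016)]{russo16}
D.~Russo and B.~Van~Roy.
An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17, 2016.

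\bibitem[Sandberg et~al.(2025)]{sandberg25}
J.~Sandberg, N.~{\AA}kerblom, and M.~Haghir Chehreghani.
Bayesian analysis of combinatorial Gaussian process bandits. In \emph{ICLR}, 2025. arXiv:2312.12676.

\bibitem[Takeno et~al.(2024)]{takeno24}
S.~Takeno, Y.~Inatsu, M.~Karasuyama, and I.~Takeuchi.
Posterior sampling-based Bayesian optimization with tighter Bayesian regret bounds. In \emph{ICML}, 2024. arXiv:2311.03760.

\bibitem[Welch(1974)]{welch74}
L.~Welch.
Lower bounds on the maximum cross correlation of signals. \emph{IEEE Transactions on Information Theory}, 20(3), 1974.

\bibitem[Wen et~al.(2015)]{wen15}
Z.~Wen, B.~Kveton, and A.~Ashkan.
Efficient learning in large-scale combinatorial semi-bandits. In \emph{ICML}, 2015. arXiv:1406.7443.

\bibitem[Zhu et~al.(2026)]{zhu26}
Y.~Zhu, J.~Duchi, and B.~Van~Roy.
Prior diffusiveness and regret in the linear-Gaussian bandit. In \emph{ICML}, 2026. arXiv:2601.02022.

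\end{thebibliography}

\newpage
\appendix

\section{Proof for Theorem \ref{thm:main}}
\label{app:proof}

For a given episode $t$, put
\[
\psi_e=\Sigma_t^{1/2}\phi_e,\qquad \xi=\Sigma_t^{-1/2}(\theta^\ast-\bar\theta_t).
\]
Given $\cH_t$, the $\psi_e$ are fixed vectors of norm at most $\lambda$, and $\xi\sim N(0,I)$. Definition \eqref{eq:u} reads $u_t=\EE\sum_{e\in A^\ast}\|\psi_e\|^2$.

\subsection{Bound on $\EE[R_t]$}

\begin{lemma}
\label{lem:regret}
$\EE[R_t]\le\sqrt{mKu_t}$.
\end{lemma}

\begin{proof}
The noise $\eta_t$ is centered and independent of $(A^\ast,A^t)$, so it drops out of $\EE[R_t]$. By \eqref{eq:matching}, given $\cH_t$, the set $A^t$ is independent of $\theta^\ast$ and has the law of $A^\ast$. Hence $\EE\sum_{e\in A^t}\langle\phi_e,\theta^\ast\rangle=\EE\sum_{e\in A^\ast}\langle\phi_e,\bar\theta_t\rangle$. Let $Z$ be the least nonnegative number with $\langle\psi_e,\xi\rangle\le Z\|\psi_e\|$ for all $e\in E$. Then
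\[
\EE[R_t]=\EE\sum_{e\in A^\ast}\langle\psi_e,\xi\rangle
\le\EE\Big[Z\sum_{e\in A^\ast}\|\psi_e\|\Big]
\le\sqrt{\EE[Z^2]\,Ku_t},
\]
by Cauchy--Schwarz and $|A^\ast|\le K$. Since $Z\le\|\xi\|$, we have $\EE[Z^2]\le d$. If $L<\infty$, a union bound over at most $L$ standard Gaussians also gives
\[
\EE[Z^2]=\int_0^\infty\mathbb{P}(Z^2>y)\,dy\le\int_0^\infty\min\{1,L\exp(-y/2)\}\,dy=2+2\ln L. \qedhere
\]
\end{proof}

\subsection{Bound on $u_t$}

\begin{lemma}
\label{lem:variance}
$u_t\le ds/t$.
\end{lemma}

\begin{proof}
Let $G=\sum_{e\in A^t}\psi_e\psi_e^T$ and $G^\ast=\sum_{e\in A^\ast}\psi_e\psi_e^T$. Each eigenvalue $y$ of $G$ lies in $[0,K\lambda^2]$, so $(1+y/\sigma^2)^{-1}=1-y/(\sigma^2+y)\le1-y/s$. By \eqref{eq:update}, for every item $e$,
\[
\phi_e^T\Sigma_{t+1}\phi_e=\psi_e^T(I+G/\sigma^2)^{-1}\psi_e\le\|\psi_e\|^2-\psi_e^TG\psi_e/s .
\]
Sum over $e\in A^\ast$ and take expectations. With $M=\EE[G^\ast\mid\cH_t]$, we get
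\[
s\,(u_t-u_{t+1})\;\ge\;\EE\tr(GG^\ast)
\;\stackrel{(a)}{=}\;\EE\tr(M^2)
\;\stackrel{(b)}{\ge}\;\frac{(\EE\tr M)^2}{d}
\;=\;\frac{u_t^2}{d}.
\]
Here (a) holds because $G$ and $G^\ast$ are i.i.d.\ given $\cH_t$, by \eqref{eq:matching}. Step (b) is Cauchy--Schwarz for $M$ and $I$ in the inner product $\EE\tr(XY)$ on random symmetric matrices.

Thus $x_t=u_t/(ds)\ge0$ satisfies $x_{t+1}\le x_t(1-x_t)\le x_t/(1+x_t)$. So $x_t\le1/t$ implies $x_{t+1}\le1/(t+1)$, and the induction starts because $u_1\le K\lambda^2\le ds$.
\end{proof}

The two lemmas and $\sum_{t=1}^nt^{-1/2}\le2\sqrt n$ give \eqref{eq:main}. If $\lambda\ge\sigma$ and $L\ge2$, then $s\le2K\lambda^2$ and $m\le5\min\{\ln L,d\}$. Since $2\sqrt{10}<7$, this gives \eqref{eq:wka} and proves Theorem~\ref{thm:main}. \qed

\begin{remark}
The factor $K$ in $s$ comes from the largest eigenvalue of $G$. If $\Phi=I$, then $G\preceq\Sigma_t\preceq\lambda^2I$ and $u_1\le d\lambda^2$, so the proof works with $s=\sigma^2+\lambda^2$. For $\lambda=\sigma=1$ and $L\ge2$, it then gives $\RB(n)=O(\sqrt{KLn\ln L})$.
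\end{remark}

\section{A Variant of Theorem \ref{thm:main} with Explicit Logarithms}
\label{app:variant}

This appendix is only a comparison, and Theorem~\ref{thm:main} does not depend on it. Under conditions (1)--(3), Theorem~3 of \citet{wen15} bounds $\RB(n)$ by $1+W$, where
\[
W=K\lambda\sqrt{2\beta\rho dn},\qquad
\beta=\min\Big\{\ln\frac{\lambda Ln}{\sqrt{2\pi}},\;d\ln\frac{2dKn\lambda}{\sqrt{2\pi}}\Big\},\qquad
\rho=\frac{\ln(1+ar)}{\ln(1+r)},
\]
with $a=nK/d$ and $r=\lambda^2/\sigma^2$.\footnote{Their statement prints the numerator of $\rho$ as $\ln(1+nK\lambda^2/d)$. We use the expression that their Lemma~4 yields. The two agree when $\sigma=1$.} With the other parameters fixed, $W$ grows like $\sqrt n\ln n$, so \eqref{eq:main} is smaller for all large $n$. Our lemmas also recover $W$ up to a constant at short horizons. Some lower bound on $\lambda n$ is needed for this, since otherwise $\beta$ can be negative.

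\begin{corollary}
Under conditions (1)--(3), if $\lambda n\ge7$, then $\RB(n)\le\sqrt5\,W$.
\end{corollary}

\begin{proof}
Let $B=K\lambda\sqrt{mdn}$. As $\ln(7/\sqrt{2\pi})>1$, we have $2\beta\ge m$, and so $W\ge B\sqrt\rho$. Inequality \eqref{eq:main} gives $\RB(n)\le B\sqrt{4(1+1/r)}$. Lemma~\ref{lem:regret} with $u_t\le K\lambda^2$ gives $\RB(n)\le B\sqrt a$. It remains to show that $b=\min\{a,4(1+1/r)\}$ is at most $5\rho$.

If $a\le1$, then $\rho\ge a\ge b$ by concavity of the logarithm. If $a>1$, we use that $(1+1/x)\ln(1+x)$ is increasing for $x>0$, its derivative being $(x-\ln(1+x))/x^2$. This gives
\[
\frac b\rho\le b\,\frac{1+1/(ar)}{1+1/r}\le\frac{b}{1+1/r}+\frac ba\le5. \qedhere
\]
\end{proof}

\end{document}
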